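# Tight Regret Bounds for P-Greedy Based Methods for RKHS Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Takemori and Sato use the P-greedy algorithm to reduce the RKHS bandit problem to a misspecified linear bandit problem. For kernels of smoothness $\nu$ in dimension $d$, their regret bounds exceed the minimax rate. We determine how much of the gap is due to the analysis, to the linear bandit algorithm, and to the reduction. Our upper and lower bounds match up to logarithms for every admissible error.

For Matérn kernels with $d\ge2$, $\nu>1$ and $\nu+d/2\in\mathbb Z$, optimally tuned APG-EXP3 has regret $\min\{T,T^{(2\nu+2d)/(4\nu+d)}\}$. On a single kernel of class $C^{2\nu}$, every learner that uses the features only through their linear span has regret at least $\min\{T,T^{1/2+d/(4\nu)}\}$, so the known bound for APG-PE is tight. Finally, for kernels with polynomially decaying widths, admissible error $T^{-1/2}$ is necessary and sufficient for a learner on the features to reach the minimax rate.

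## 1 Introduction

In the RKHS bandit problem, a learner maximizes rewards given by unknown functions of bounded norm in a reproducing kernel Hilbert space. Takemori and Sato (2021) solve it in two stages. The P-greedy algorithm first builds $D$ features that reproduce every reward function up to an admissible error $\epsilon$. A linear bandit algorithm then runs on these features. With PHASED ELIMINATION this gives APG-PE, and with EXP3 it gives APG-EXP3, the first algorithm for general adversarial rewards.

Put $s=\nu/d$. Their regret exponents are $\frac12+\frac1{4s}$ for APG-PE and $\frac12+\frac1{2s}$ for APG-EXP3. The minimax exponent is $\frac12+\frac1{4s+2}$. This leaves two questions.

First, are the algorithms suboptimal, or only their analyses? The error $\epsilon=T^{-s/(2s+1)}$ needs just $O(T^{1/(2s+1)})$ features. It would give minimax regret at a much lower computational cost if the approximation error were not amplified.

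Next, can another linear bandit algorithm do better on the same features? Existing lower bounds for misspecified linear bandits do not decide this, because they choose features and errors freely. Here the features come from a greedy rule applied to a smooth kernel. Moreover, the error vanishes on $D$ known arms that determine the linear model.

### Contributions

1. We find the regret of APG-EXP3 on Matérn kernels (Theorem 8). Misspecification costs $(\epsilon^2D)^{1/3}$ per round. This improves on the $(\epsilon D)^{1/2}$ given by the original analysis, and no learning rate does better.
2. We construct one $C^{2\nu}$ kernel on which every learner that sees only the span of the features pays $\epsilon\sqrt D$ per round (Theorem 10). No choice of $\epsilon$ improves the exponent of APG-PE. For $\nu\le d/2$, regret is linear up to logarithms.
3. We find the trade-off between regret and $\epsilon$ for learners that see every kernel value read by P-greedy, over kernels whose widths are $O(n^{-s})$ (Theorem 11). Minimax regret needs about $T^{1/(2s)}$ features, although the effective dimension is only $O(T^{1/(2s+1)})$.

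The last two results hold for both stochastic and adversarial rewards. For $s>1/2$, the exponents are as follows.

| Method | $\epsilon$ | Regret exponent | $s=5/6$ |
|---|---|---|---|
| APG-EXP3, original bound | $T^{-1}$ | $\frac12+\frac1{2s}$ | vacuous |
| APG-EXP3, best tuning | $T^{-3s/(4s+1)}$ | $\frac12+\frac3{8s+2}$ | $11/13$ |
| Best learner on the span | $T^{-1/2}$ | $\frac12+\frac1{4s}$ | $4/5$ |
| Best learner on the features | $\le T^{-1/2}$ | $\frac12+\frac1{4s+2}$ | $11/16$ |

## 2 Related Work

We begin with learners that have full access to the kernel. In the stochastic problem, the Matérn minimax exponent follows from Valko et al. (2013), bounds on the information gain, and Scarlett et al. (2017). Ma and Scarlett (2026) give a lower bound for general kernels. In the adversarial problem, Iwazaki (2026) and Zhang et al. (2026) attain the same exponent by kernelized exponential weights. These results do not say what the P-greedy reduction can achieve, and we know of no earlier lower bound specific to it.

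We next turn to misspecification. Du et al. (2020) and Lattimore et al. (2020) use nearly orthogonal features to show that an error $\epsilon$ can cost about $\epsilon\sqrt D$. Bogunovic and Krause (2021) and Camilleri et al. (2021) give upper bounds for kernels. Maran and Szepesvári (2026) reduce the amplification to polylogarithmic size for a class of kernels.

Our upper bounds use known methods: the exponential weights analysis of Bubeck et al. (2012), with a bias-correcting bonus in the spirit of Zimmert and Lattimore (2022) and the two adversarial papers above. The stochastic upper bound in Theorem 11 is essentially that of Camilleri et al.

The lower bounds are our main contribution. They combine the near-orthogonality idea with polynomial codes as in DeVore (2007) and a variant of the matrix of Kahan (1966). Binev et al. (2011) give a related example for greedy bases. For Matérn kernels we use the energy decay argument of Matveev (1992) and Hangelbroek et al. (2010).

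## 3 Problem Formulation

Let $K$ be a strictly positive definite kernel with $K(x,x)\le1$. Write $K_x=K(\cdot,x)$, and let $\|\cdot\|$ denote the RKHS norm for functions and the Euclidean norm for vectors. The arm set $\mathcal A$ has $N\ge2$ elements. In round $t=1,\dots,T$, the learner selects $x_t\in\mathcal A$.

- In the *stochastic* problem, $f_t=f$ with $\|f\|\le1$. The observation $y_t$ is $f(x_t)$ plus independent standard Gaussian noise.
- In the *adversarial* problem, functions $f_t$ with $\|f_t\|\le1$ are fixed in advance, and $y_t=f_t(x_t)$.

Regret means $\max_{x\in\mathcal A}\mathbf E\sum_t(f_t(x)-f_t(x_t))$.

Throughout, $m=\lceil\log_2T\rceil$ and $T$ is sufficiently large. Constants $c,C$ depend only on fixed parameters, such as $d,\nu,s$ and the length scale. They never depend on $T$ or $\epsilon$. We write $A\gtrsim B$ for $A\ge m^{-C}B$, and $1_x$ for the indicator of $x$.

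## 4 Results from Approximation Theory

### 4.1 The P-greedy Algorithm and its Convergence Rate

For $X\subseteq\mathcal A$, let $\Pi_X$ be the orthogonal projection onto $\operatorname{span}\{K_\xi:\xi\in X\}$. The power function is
$$P_X(x)=\|K_x-\Pi_XK_x\|=\sup\{u(x):\|u\|\le1,\ u|_X=0\}.$$
Given $\epsilon\in(0,1]$, P-greedy starts from a maximizer of $K(x,x)$. While $\max P_X\ge\epsilon$, it adds a maximizer of $P_X$ to $X$. We call the final points *pivots* and put $D=|X|$.

The feature $\tilde x\in\mathbb R^D$ lists the coordinates of $\Pi_XK_x$ in the Gram–Schmidt (Newton) basis. Every $f$ with $\|f\|\le1$ can be written on $\mathcal A$ as
$$f(x)=\langle\theta,\tilde x\rangle+\omega(x),\qquad\|\theta\|\le1,\quad|\omega|\le\epsilon,\quad\omega|_X=0.\tag{1}$$
The *span* is the $D$-dimensional space $V=\{x\mapsto\langle\theta,\tilde x\rangle\}\subseteq\mathbb R^{\mathcal A}$.

We say that $(K,\mathcal A)$ has *width decay* $s$ with constant $C_0$ if, for each $n\ge1$, some subspace of dimension at most $n$ is within $C_0n^{-s}$ of every $K_x$, $x\in\mathcal A$. Put
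$$\bar D=\epsilon^{-1/s}.$$

**Theorem 1 (known).**

(i) Let $K$ be a Matérn-$\nu$ kernel on $(0,1)^d$, or a kernel with bounded continuous derivatives up to order $2\nu\in\mathbb N$. Then every arm set has width decay $s=\nu/d$, with a constant depending only on $K$ (Wendland 2004, Chapter 11).

(ii) Width decay $s$ implies $D\le C\bar D$, where $C$ depends on $s$ and $C_0$ (DeVore et al. 2013, Corollary 3.3; Santin and Haasdonk 2017).

### 4.2 Lemmas for the Lower Bounds

All proofs are in the appendix. The first lemma gives pivots that are selected in a forced order but carry almost no information about one direction of their span.

**Lemma 2.** For $k\ge2$ there are $u_1,\dots,u_k,w\in\mathbb R^k$ with $\|u_l\|^2<2$ and the following properties.

(i) The distance of $u_l$ from $\operatorname{span}(u_1,\dots,u_{l-1})$ is at least $1$. It strictly exceeds the distance of every $u_{l'}$ with $l'>l$ from that space.

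(ii) We have $w_k=1$, $\|w\|^2\le k$, and $0<\langle w,u_l\rangle\le e^{-\sqrt k/6}$ for all $l$.

The second lemma realizes finite configurations by smooth kernels.

**Lemma 3.** Let $2\nu\in\mathbb N$ and $s=\nu/d$. Let $\Phi=\Phi_1+\Phi_2+\Phi_3$ map a finite set $S$ to a Euclidean space, with $\|\Phi_i\|\le\ell_i\le1$. Suppose that $\Phi_1$ and $\Phi_2$ take at most $n_1$ and $n_2$ values, in mutually orthogonal subspaces.

Then $S$ can be placed in any cube of side $h\le1$ in $\mathbb R^d$ so that $\Phi$ extends to a smooth map supported inside the cube, with $\|\Phi\|\le\ell_1+\ell_2+\ell_3$. All derivatives of $\langle\Phi(x),\Phi(x')\rangle$ up to order $2\nu$ are bounded by
$$Ch^{-2\nu}\left(\ell_1^2n_1^{2s}+\ell_2^2(n_1n_2)^{2s}+\ell_3(n_1n_2|S|)^{2s}\right).$$

The third lemma says that a coarse grid shields its center from distant arms. Let $y=(\frac14,\dots,\frac14)$ and
$$Y_H=\{y+Hi:\ i\in\mathbb Z^d\setminus\{0\},\ \|Hi\|_\infty\le\tfrac18\}.$$

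**Lemma 4.** Let $K$ be a Matérn kernel with $\nu+d/2\in\mathbb Z$. Let $u$ be a linear combination of functions $K_x$, where each $x$ lies in $Y_H$ or within distance $H$ of $y$. If $u$ vanishes on $Y_H$, then $|u|\le Ce^{-c/H}\|u\|$ on $[\frac12,1]^d$.

## 5 Misspecified Linear Bandit Problem

In this section, the features $\tilde x$ are any vectors spanning $\mathbb R^D$. For a distribution $p$ on $\mathcal A$, put $Q(p)=\sum_xp(x)\tilde x\tilde x^{\mathrm T}$. Fix $\lambda\in[0,1]$, and let $n\ge1$ bound $\operatorname{Tr}Q(p)(Q(p)+\lambda I)^{-1}$ for all $p$.

Choose $\pi$ with $\|\tilde x\|^2_{(Q(\pi)+\lambda I)^{-1}}\le n$ for all $x$. By first-order optimality, a maximizer of $\log\det(Q(\pi)+\lambda I)$ has this property. For $0<\eta\le1/n$, set $\gamma=\eta n$, take $q_1$ uniform, and define
$$p_t=\gamma\pi+(1-\gamma)q_t,\qquad Q_t=Q(p_t)+\lambda I,\qquad x_t\sim p_t,$$
$$\hat f_t(x)=y_t\,\tilde x^{\mathrm T}Q_t^{-1}\tilde x_t,\qquad b_t(x)=(\epsilon+\sqrt\lambda)\|\tilde x\|_{Q_t^{-1}}.$$
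The update is $q_{t+1}\propto q_te^{\eta g_t}$, where $g_t=\hat f_t+b_t$ (with bonus) or $g_t=\hat f_t$ (without).

*EXP3* is the case $\lambda=0$, $n=D$, without bonus. On P-greedy features, it is APG-EXP3.

**Proposition 5.** Let $f_t(x)=\langle\theta_t,\tilde x\rangle+\omega_t(x)$ with $|f_t|\le1$ and $|\omega_t|\le\epsilon\le1$. If $\lambda>0$, assume also $\|\theta_t\|\le1$. If $\gamma\le\frac12$, then in either feedback model the regret with bonus is at most
$$C\left(\frac{\log N}\eta+\eta nT+(\epsilon+\sqrt\lambda)\sqrt n\,T\right).$$
Without bonus, the same holds with $\sqrt n$ replaced by $\eta^{-1/2}$.

We next show that EXP3 pays each of these terms. Both statements concern exact feedback.

**Proposition 6.** Let $D\ge2$, $N\ge6$ and $f_t=h1_{x_0}$ with $0<h\le1$. Then EXP3 has regret at least $ch\min\{T,\eta DT+1/\eta\}$.

**Proposition 7.** There is an absolute constant $\delta>0$ such that the following holds. Put $\Theta=10(D+T)$. Consider $D+1$ sites, including four distinct sites $y,y',x^+,x^-$. The sites $y,y'$ carry $T\Theta^2$ identical arms each, and every other site carries one arm. Suppose that
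$$\tilde y'-\tilde y=a\Big(\tilde x^+-\tilde x^-+\sum_xv_x\tilde x\Big),\qquad\|v\|_1\le\delta,\quad0<a\le\frac\delta{\log\Theta}.\tag{2}$$
For $0<\Delta\le\delta$, let the reward in every round be
$$f(y)=0,\quad f(y')=-a\Delta,\quad f(x^+)=\Delta,\quad f(x^-)=-13\Delta,\tag{3}$$
and $-\Delta$ at all other sites. If $1/T\le\eta\le\min\{\delta a^2,1/(4D)\}$, then EXP3 has regret at least $\Delta T/3$.

Here the misspecification is only $O(a\Delta)$. The estimator extrapolates from the two heavily played sites, which keeps the weight of the best arm small. Escaping requires exploration at a rate of order $a^2D$. Balancing $a^2D=\Delta$ with $a\Delta=\epsilon$ gives $\Delta=(\epsilon^2D)^{1/3}$.

## 6 Main Results

First we treat APG-EXP3.

**Theorem 8.** Put
$$R_1=\min\left\{T,\ \sqrt{\bar DT}+(\epsilon^2\bar D)^{1/3}T\right\}.$$

(i) Under width decay $s$, APG-EXP3 with a suitable $\eta$ has regret $O(R_1\sqrt{\log N})$.

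(ii) Let $K$ be a Matérn kernel with $d\ge2$, $\nu>1$ and $\nu+d/2\in\mathbb Z$. For each $T$ and $\epsilon\in(0,1]$, there is $\mathcal A\subset(0,1)^d$ with $N\le T^C$ on which APG-EXP3 has worst-case regret $\gtrsim R_1$. This holds for every $\eta$, every $\pi$ and every way of breaking ties. Reward sequences that are constant in time suffice.

The integrality condition is the one in condition (b) of Takemori and Sato's definition of finite smoothness. If $\nu>d/2$, the best choice is $\epsilon=T^{-3\nu/(4\nu+d)}$, with regret $T^{(2\nu+2d)/(4\nu+d)}$ up to logarithms. The original bound is sublinear only for $\nu>d$. If $\nu\le d/2$, then $R_1=T$ for every $\epsilon$.

Next we allow other algorithms in the second stage.

**Definition 9.** The arms receive labels $1,\dots,N$, and P-greedy breaks ties by label. The learner is given $T$, $\epsilon$ and the following data, indexed by label.

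- A *feature learner* receives the pivots in order and all values that P-greedy reads: $K(x,x)$ and $K(x,\xi)$ for $x\in\mathcal A$, $\xi\in X$.
- A *span learner* receives the set $X$ and the space $V$.

Worst-case regret is taken over rewards and labellings. The learner has unlimited computation and may be designed for the particular $K$ and $\mathcal A$.

All algorithms of Takemori and Sato are feature learners. Least squares predictions and the optimal design criterion do not depend on the basis of $V$. Hence APG-PE and APG-EXP3 are span learners whenever their design subroutine does not depend on that basis.

**Theorem 10.** Put
$$R_2=\min\left\{T,\ \sqrt{\bar DT}+\epsilon\sqrt{\bar D}\,T\right\}.$$
The following hold in both the stochastic and the adversarial problem.

(i) Under width decay $s$, some span learner has regret $O(R_2\sqrt{\log N})$.

(ii) Let $d\ge1$, $2\nu\in\mathbb N$ and $s=\nu/d$. There is a kernel on $(0,1)^d$ with bounded continuous derivatives up to order $2\nu$ and the following property. For each $T$ there is an arm set with $N\le T^C$ on which, for every $\epsilon\in(0,1]$, every span learner has worst-case regret $\gtrsim R_2$.

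The arm set does not depend on $\epsilon$. The lower bound $\min\{T,T^{1/2+d/(4\nu)}\}$ therefore holds even if $\epsilon$ is tuned to the arm set.

Finally, we state the result for feature learners.

**Theorem 11.** Let $s>0$ and
$$R_3=T^{\frac{s+1}{2s+1}}+\epsilon^{\frac{2s}{2s+1}}T.$$
The following hold in both problems.

(i) Under width decay $s$, some feature learner has regret $O(R_3\sqrt{\log N})$.

(ii) For each $T$ there is a kernel on $N\le T^C$ arms, with width decay $s$ and $C_0=1$, such that for every $\epsilon\in(0,1]$, every feature learner has worst-case regret $\gtrsim R_3$. Moreover, $D\gtrsim\min\{\bar D,T^{1/(2s)}\}$.

Thus regret per round stops improving after $\epsilon^{-2}$ rounds. To come within a factor $T^{o(1)}$ of the minimax rate, a learner needs $\epsilon\le T^{-1/2+o(1)}$ and $D\ge T^{1/(2s)-o(1)}$.

## 7 Discussion

Takemori and Sato relate their gap to the use of $L^\infty$ rather than $L^2$ approximation. Our results refine this explanation. At $\epsilon=T^{-1/2}$, uniform approximation loses nothing in the regret exponent, and its price is the number of features. The loss of APG-PE comes from discarding the constraint $\|\theta\|\le1$ in (1). APG-EXP3 loses more because it does not correct the bias at rarely played arms.

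The three lower bounds have different scopes. Theorem 8 concerns the Matérn kernel itself, with $\epsilon$ fixed before the arm set. The kernel in Theorem 10 is not stationary, and we do not decide whether a retuned APG-PE is optimal for Matérn kernels. Theorem 11(ii) assumes width decay, which is the consequence of smoothness that the reduction uses. We do not claim it for $C^{2\nu}$ kernels. Logarithmic factors are not optimized.

## 8 Conclusion

We determined the regret of three levels of P-greedy based methods for every admissible error. The bound for APG-EXP3 can be improved polynomially, but not to the minimax rate. The bound for APG-PE is optimal among span learners. A learner that uses the feature norm can be minimax optimal, but under width decay alone it needs essentially as many features as APG-PE.

# Appendix

## A Proofs for Section 4

### A.1 Proof of Lemma 2

Let $c=(2k)^{-1/2}$ and $\alpha_l=\sqrt{2-l/k}$. Define
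$$u_l=\alpha_l\mathbf e_l-c\sum_{i<l}\alpha_i\mathbf e_i,\qquad w_i=(1+c)^{i-k}/\alpha_i.$$
The first $l-1$ vectors span the first $l-1$ coordinates. The distance of $u_l$ from this space is $\alpha_l\ge1$. For $l'>l$, the squared distance of $u_{l'}$ is
$$\alpha_{l'}^2+c^2\sum_{i=l}^{l'-1}\alpha_i^2<\alpha_{l'}^2+\frac{l'-l}k=\alpha_l^2.$$
This proves (i), and the case $l=1$ gives the norm bound.

Clearly $w_k=1$ and $0<w_i\le1$. Summing a geometric series gives $\langle w,u_l\rangle=(1+c)^{1-k}\le e^{-ck/4}\le e^{-\sqrt k/6}$. ∎

### A.2 Proof of Lemma 3

Call the concentric cube of half the side the *core* of a cube, and put $n_3=|S|$. Divide the core of the given cube into $\lceil n_1^{1/d}\rceil^d$ equal cells. Divide their cores likewise using $n_2$, and then once more using $n_3$. Cells of level $i$ have side $h_i\ge4^{-i}h(n_1\cdots n_i)^{-1/d}$.

Assign a level-one cell to each value of $\Phi_1$. Inside it, assign a level-two cell to each value of $\Phi_2$. Inside that, place each corresponding element of $S$ at the center of its own level-three cell.

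Extend $\Phi_i$ by multiplying its value on each occupied level-$i$ cell by a rescaled cutoff. The cutoff takes values in $[0,1]$, equals one on the core, and is supported inside the cell. Then $\|\partial^\alpha\Phi_i\|\le C\ell_ih_i^{-|\alpha|}$.

Hence the derivatives of $\langle\Phi_i(x),\Phi_{i'}(x')\rangle$ up to order $2\nu$ are at most $C\ell_i\ell_{i'}h_{\max(i,i')}^{-2\nu}$. The terms with $\{i,i'\}=\{1,2\}$ vanish. Summing the others proves the lemma. ∎

### A.3 Proof of Lemma 4

Let $r=\nu+d/2$. The RKHS on $\mathbb R^d$ is the Sobolev space of order $r$, with
$$\|u\|^2=\sum_{|\alpha|\le r}a_\alpha\int|\partial^\alpha u|^2,\qquad a_\alpha>0.$$
For $1\le i\le I=\lfloor1/(8rH)\rfloor$, let $B_i$ be the cube with center $y$ and half-side $irH$. Let $E_i$ be the part of $\|u\|^2$ contributed by the complement of $B_i$.

The ring $B_{i+1}\setminus B_i$ consists of cells of side $rH$. In each cell, $u$ vanishes on a tensor grid of $(r+1)^d$ points. Since $r>d/2$, the Bramble–Hilbert lemma gives
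$$\|\partial^\alpha u\|_{L^2(\mathrm{cell})}\le CH^{r-|\alpha|}\|\nabla^ru\|_{L^2(\mathrm{cell})}\qquad(|\alpha|\le r).$$
Take a smooth $\psi$ that is zero on $B_i$ and one outside $B_{i+1}$, with $|\partial^\alpha\psi|\le CH^{-|\alpha|}$. The function $\psi u$ vanishes at every center occurring in $u$, so it is orthogonal to $u$. Leibniz's rule now gives
$$0=\langle u,\psi u\rangle\ge E_{i+1}-C(E_i-E_{i+1}).$$
Thus $E_I\le(C/(1+C))^{I-1}\|u\|^2$. An open ball of radius $1/8$ around a point of $[\frac12,1]^d$ misses $B_I$. The Sobolev embedding on that ball finishes the proof. If $I<2$, the claim follows from $|u|\le\|u\|$. ∎

## B Proofs for Section 5

Write $\mathbf E_t$ for expectation given the past. Since $Q_t\succeq\gamma(Q(\pi)+\lambda I)$, we have
$$\|\tilde x\|_{Q_t^{-1}}^2\le1/\eta,\qquad\sum_xp_t(x)\|\tilde x\|_{Q_t^{-1}}^2\le n.\tag{4}$$
For EXP3, the $\pi$-average of $\|\tilde x\|^2_{Q(\pi)^{-1}}$ is $D$, so this quantity equals $D$ on the support of $\pi$. Also $Q(\pi)\succeq\pi(x)\tilde x\tilde x^{\mathrm T}$. Therefore
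$$\pi(x)\le1/D.\tag{5}$$
The same bound holds for the total mass of arms with identical features.

### B.1 Proof of Proposition 5

We have
$$\mathbf E_t\hat f_t(x)=\langle\theta_t,\tilde x\rangle-\lambda\tilde x^{\mathrm T}Q_t^{-1}\theta_t+\sum_zp_t(z)\omega_t(z)\,\tilde x^{\mathrm T}Q_t^{-1}\tilde z.$$
By Cauchy–Schwarz, $|\mathbf E_t\hat f_t-f_t|\le b_t+\epsilon$. For every arm $x^*$, exponential weights satisfy
$$\sum_t\big(g_t(x^*)-\langle q_t,g_t\rangle\big)\le\frac{\log N}\eta+\frac1\eta\sum_t\langle q_t,e^{\eta g_t}-1-\eta g_t\rangle.$$

Write $\eta g_t(x)=A_xy_t+B_x$, where $B_x$ is the bonus term. By (4), $|A_x|\le1$ and $0\le B_x\le2$. Since $e^z-1-z\le z^2e^{|z|}$, the remainder at $x$ has mean at most $C(A_x^2+B_x^2)$ given $x_t$. Using $q_t\le2p_t$ and (4),
$$\mathbf E_t\sum_xq_t(x)(A_x^2+B_x^2)\le10\eta^2n.$$
So the right side has mean at most $\log N/\eta+C\eta nT$. Playing $p_t$ in place of $q_t$ costs at most $2\gamma T$.

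With bonus, $f_t-\epsilon\le\mathbf E_tg_t\le f_t+\epsilon+2b_t$, and $\langle q_t,b_t\rangle\le2(\epsilon+\sqrt\lambda)\sqrt n$. Without bonus, use $b_t\le(\epsilon+\sqrt\lambda)/\sqrt\eta$ at every arm. ∎

### B.2 Proof of Proposition 6

By (5), exploration alone costs at least $h\gamma T/2=h\eta DT/2$. We may thus assume $\gamma\le\frac12$. Jensen's inequality gives
$$\log q_{t+1}(x_0)-\log q_t(x_0)\le\eta\big(\hat f_t(x_0)+\langle q_t,|\hat f_t|\rangle\big).$$
The right side is nonnegative. Its conditional mean is at most
$$\eta\,p_t(x_0)\left(\|\tilde x_0\|^2_{Q_t^{-1}}+\sqrt2\,\|\tilde x_0\|_{Q_t^{-1}}\right)\le3\eta.$$
If $t-1\le1/(6\eta)$, Markov's inequality shows that $q_t(x_0)\le e/N\le\frac12$ with probability at least $\frac12$. Each such round costs at least $h/4$ in expectation. ∎

### B.3 Proof of Proposition 7

We aggregate probabilities by site and call the sites other than $y,y'$ *single*. All constants in $O(\delta)$ are absolute. By (2), the space of linear functions on sites is the hyperplane orthogonal to
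$$c=1_{y'}-1_y-a(1_{x^+}-1_{x^-}+v).$$
For a single site $x$, the function $\phi=1_x-(c_x/c_{y'})1_{y'}$ is therefore linear. Hence
$$1=\phi(x)^2\le D\sum_z\pi(z)\phi(z)^2\le D\pi(x)+4a^2.$$
Together with (5), this gives $\gamma\pi(x)\in[\eta/2,\eta]$.

**A potential.** Let $S=\eta\sum_{i<t}\hat f_i$, which is a linear function. Put
$$U=\frac{S(y')-S(y)}a=S(x^+)-S(x^-)+\langle v,S\rangle,\qquad U'=S(x^-)-S(y)-\langle v,S\rangle,$$
$$\Psi=e^U+e^{U'}+\sum_{x\text{ single},\ x\ne x^+}e^{S(x)-S(y)}.$$
Initially $\Psi=D$. Suppose that $\Psi\le\Theta$. Since $U+U'=S(x^+)-S(y)$, every single site satisfies $e^{S(x)-S(y)}\le\Theta^2$. Its $q_t$-mass is then at most $1/T\le\eta$, so
$$p_t(x)\in[\eta/2,2\eta]\qquad\text{for every single site }x.\tag{6}$$
Also $aU\le1$. If $U\ge0$, the $q_t$-masses of $y$ and $y'$ differ by a factor of at most $e$. Since $\eta D\le\frac14$, we then have $p_t(y),p_t(y')\ge\frac18$.

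**The drift.** The mean $\bar f=\mathbf E_t\hat f_t$ is the $L^2(p_t)$-projection of $f$ onto the hyperplane. From (3), $\langle c,f\rangle=-(15+O(\delta))a\Delta$. Thus
$$\bar f(x)=f(x)+(15+O(\delta))\Delta w_x,\qquad w_x=\frac{ac_x}{p_t(x)W},\quad W=\sum_z\frac{c_z^2}{p_t(z)}.$$
By (6),
$$W\ge(1-O(\delta))\,a^2\left(\frac1{p_t(x^+)}+\frac1{p_t(x^-)}\right)\ge(1-O(\delta))\frac{a^2}\eta.$$
This yields the following estimates.

- We have $|w_{x^\pm}|\le\frac45+O(\delta)$, and $w_x=O(\delta)$ at the other single sites.
- For $x\in\{y,y'\}$, the bound $W\ge c_x^2/p_t(x)$ gives $w_x=O(a)=O(\delta)$.
- If $U\ge0$, then $w_y$ and $w_{y'}$ are $O(\eta/a)=O(\delta a)$.

Consequently $\bar f(x)\le(-1+O(\delta))\Delta$ at all single sites other than $x^+$. For $x^-$, this uses $-13+15\cdot\frac45=-1$. Moreover, $\bar f(y)=O(\delta\Delta)$ and $\|\bar f\|_\infty=O(\Delta)$. If $U\ge0$, then $(\bar f(y')-\bar f(y))/a=(-1+O(\delta))\Delta$.

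So the increment $Z$ of each exponent in $\Psi$ satisfies $\mathbf E_tZ\le-\eta\Delta/2$, except possibly that of $U$ when $U<0$.

**Fluctuations.** Each exponent is a combination of values of $S$ with coefficients of $\ell_1$-norm at most $3$. By (4), $|Z|\le39\Delta\le1$ and $\mathbf E_tZ^2\le39^2\eta\Delta^2$. For small $\delta$, the inequality $e^Z\le1+Z+Z^2$ gives $\mathbf E_te^Z\le1$. In the exceptional case, the new value of $e^U$ is at most $e$.

Hence $\Psi$ increases by at most $e$ in conditional mean while $\Psi\le\Theta$. Stop the process when it first exceeds $\Theta$. By Markov's inequality, this happens within $T$ rounds with probability at most $(D+eT)/\Theta<\frac13$.

Before stopping, $p_t(x^+)\le2\eta\le\frac12$. Every other site has gap at least $\Delta$. Each round therefore costs at least $\Delta/3$ in expectation. ∎

## C Proofs of the Upper Bounds

Apply Proposition 5 with (1) and Theorem 1(ii). If a choice below gives $\gamma>\frac12$, the claim follows from the trivial bound $2T$.

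For Theorem 8(i), take $\eta=\max\{\sqrt{\log N/(DT)},(\epsilon/D)^{2/3}\}$.

For Theorem 10(i), use the features of any basis of $V$, with $\lambda=0$, the bonus, and $\eta=\sqrt{\log N/(DT)}$.

For Theorem 11(i), use the P-greedy features, the bonus, and $\lambda=\max\{1/T,\epsilon^2\}$. The features are projections of the $K_x$, so they lie within $C_0l^{-s}$ of a subspace of dimension at most $l$. The eigenvalues of $Q(p)$ after the first $l$ thus sum to at most $C_0^2l^{-2s}$. With $l=\lceil\lambda^{-1/(2s+1)}\rceil$, we may take
$$n=l+C_0^2l^{-2s}/\lambda=O(\lambda^{-1/(2s+1)}).$$
The choice $\eta=\sqrt{\log N/(nT)}$ gives regret $O(T\lambda^{s/(2s+1)}\sqrt{\log N})$. ∎

## D Proof of Theorem 8(ii)

Fix a smooth function $B$ supported in the open unit ball and equal to one on the ball of radius $\frac12$. Sobolev scaling gives $\|B(\cdot/w)\|\le Cw^{-\nu}$ for $w\le1$.

Let $F$ be a grid in $[\frac12,1)^d$ with spacing $C\max\{\epsilon,T^{-s}\}^{1/\nu}$. For large $C$, each $x\in F$ has a bump $u_x$ with $u_x(x)=1$ and $\|u_x\|\le1/(2\epsilon)$ that vanishes at the other grid points. Whenever $F$ is used below, its spacing tends to zero and these bumps vanish at all other arms. Every point of $F$ is then a pivot, so $D\ge c\min\{\bar D,T\}$.

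Put $\nu_*=\min\{\nu,2\}>1$ and $C_1=2\nu+2$. Let $C_2$ be a large constant.

**Extreme values of $\epsilon$.** If $\epsilon\le T^{-s}$, take $\mathcal A=F\cup\{y\}$. Proposition 6, with a fixed bump at $y$, gives regret at least $cT$.

If $\epsilon>m^{-C_1-C_2}$, take two arms with $1-K(x_1,x_2)^2=\epsilon^2/4$. Only one is a pivot, say $x_1$. Then $\tilde x_1=1$, $0<\tilde x_2<1$, and $\pi$ is concentrated on $x_1$. Some $f$ of norm one has $f(x_1)=0$ and $f(x_2)=\epsilon/2$. For this reward, $\hat f_t(x_1)\ge\hat f_t(x_2)$ always. The regret is therefore at least $\epsilon T/4\gtrsim T$.

**The arm set.** Now let $T^{-s}<\epsilon\le m^{-C_1-C_2}$. Define
$$\Lambda=\min\{m^{-C_2},\,m^{C_1}(\epsilon^2\bar D)^{1/3}\},\quad L=\Lambda^{1/\nu_*},\quad a=\frac\epsilon{m\Lambda},\quad\Delta=\frac\Lambda{m^{2\nu+1}},\quad H=m^{-2}.$$
Then $\Lambda\ge m^{C_1}\epsilon$, so $\Delta\ge2\epsilon$ and $\epsilon/m\le a\le m^{-C_1-1}$. Choose $C_2$ so that $L^{\nu_*-1}m^{2\nu+2d+1}\to0$. In particular, $L\le H/8$.

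The sites are $F$, $Y_H$, and the four points
$$y,\qquad x^+=y+L\mathbf e_1,\qquad x^-=y+L\mathbf e_2,\qquad y'=y+aL(\mathbf e_1-\mathbf e_2).$$
For now, repeat $y$ and $y'$ as in Proposition 7. The number of arms is at most $T^C$.

Put $r=K_{y'}-K_y-a(K_{x^+}-K_{x^-})$. Taylor's theorem and the Lipschitz bound for the exponential give
$$\left|e^{iaL(z_1-z_2)}-1-a(e^{iLz_1}-e^{iLz_2})\right|\le Ca\min\{L|z|,L^2|z|^2\}.$$
The spectral density is at most $C(1+|z|^2)^{-\nu-d/2}$. Integrating the square and using $\nu>1$, we obtain
$$\|r\|\le CaL^{\nu_*}\sqrt{\log(1/L)}\le Ca\Lambda\sqrt m\le\epsilon/4.\tag{7}$$

**Test functions.** Let $P$ be a polynomial of degree at most two with bounded coefficients, and let $2L\le w\le H/2$. The function
$$P((\cdot-y)/L)\,B((\cdot-y)/w)\tag{8}$$
vanishes on $F\cup Y_H$ and has norm at most $C(w/L)^{\deg P}w^{-\nu}$. Choose $w=2L$ if $\nu\le2$ and $w=H/2$ otherwise. The norm is then at most $Cm^{2\nu}/\Lambda=o(1/\Delta)$.

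For bounded $b_+,b_-,b'$, we can prescribe the values $0,b_+,b_-,ab'$ at $y,x^+,x^-,y'$. Indeed, take $P(z)=\alpha_1z_1+\alpha_2z_2+\alpha_3z_1^2$ and solve
$$\alpha_1+\alpha_3=b_+,\qquad\alpha_2=b_-,\qquad\alpha_1-\alpha_2+a\alpha_3=b'.$$
To obtain the value $-1$ on $F\cup Y_H$, add $B(2(\cdot-y)/H)$ and subtract a fixed cutoff equal to one on the unit cube. Multiplying by $\Delta$ shows that the reward in Proposition 7 is realized with norm at most one.

**The pivots.** The test functions show that the power function at $x^+$, given all other sites, is at least $\Delta\ge2\epsilon$. The same holds at $x^-$. It holds at points of $Y_H$ by bumps of width $H/2$. All these sites are therefore pivots. Taking $P=1-z_1-z_2$ shows that at least one of $y,y'$ is a pivot.

Once one of $y,y'$ is selected, let $\sigma\ge\epsilon$ be the maximum of the power function at any later selection. By (7), its value at the other point is at most $2a\sigma+\epsilon/4<\sigma/2$. So $X$ consists of all sites except one of $y,y'$. The rest of the proof covers either choice.

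**The linear relation.** Define $v$ by $\Pi_Xr=a\sum_{x\in X}v_xK_x$. Then the identity in (2) holds. If $u_x$ equals $1_x$ on $X$, we have $av_x=\langle\Pi_Xr,u_x\rangle$.

Let $X_0=X\setminus F$, which has $O(m^{2d})$ elements. For $x\in X_0$ we can choose $\|u_x\|\le Cm^{2\nu}/L$. On $Y_H$, use a bump. For the other three pivots, use (8) with affine $P$ and $w=H/2$. By (7),
$$\sum_{x\in X_0}|v_x|\le CL^{\nu_*-1}m^{2\nu+2d+1/2}\to0.$$

For the remaining pivots, put $u=r-\Pi_{X_0}r$. Lemma 4 gives $|u|\le Ce^{-cm^2}$ on $F$. The functions $u$ and $\sum_{x\in F}u(x)u_x$ agree on $X$, so
$$\|\Pi_Xu\|\le C|F|\epsilon^{-1}e^{-cm^2}.$$
For $x\in F$, the bump $u_x$ vanishes on $X_0$, and hence $av_x=\langle\Pi_Xu,u_x\rangle$. Since $|F|$, $1/\epsilon$ and $1/a$ are at most $T^C$, we get $\sum_{x\in F}|v_x|\to0$. Finally, $a\log\Theta\to0$. Thus (2) holds.

**The regret.** Proposition 6, with a bump at a point of $Y_H$, gives regret
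$$\gtrsim\min\{T,\eta DT+1/\eta\}\gtrsim\min\{T,\sqrt{\bar DT}\}.$$
If $\eta<1/T$ or $\eta>1/(4D)$, the first bound is $\gtrsim T$. If $\eta>\delta a^2$, it is $\gtrsim\Lambda T$, because $a^2D\gtrsim\epsilon^2\bar D/\Lambda^2\gtrsim\Lambda$. In the remaining range, Proposition 7 gives $\Delta T/3\gtrsim\Lambda T$. Since $\Lambda\gtrsim\min\{1,(\epsilon^2\bar D)^{1/3}\}$, the worst-case regret is $\gtrsim R_1$.

**Distinct arms.** Replace the repeated arms by distinct points within distance $\varsigma$ of their sites. The inequalities identifying the pivots have strict margins. For small $\varsigma$, the pivots are therefore all single sites and exactly one of these points. Proposition 6 applies unchanged.

Suppose that, along some sequence $\varsigma\to0$, the regret for the reward (3) were below $\Delta T/4$, with $\eta$ in the range of Proposition 7. Use the basis $(K_\xi)_{\xi\in X}$ of $V$. Pass to a subsequence on which the pivot labels are fixed and $\eta,\pi$ converge.

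The condition $\tilde x\tilde x^{\mathrm T}\preceq DQ(\pi)$ passes to the limit. Hence the limiting $\pi$ is admissible and $Q(\pi)$ is invertible. For fixed $T$, the regret is a finite sum over arm sequences and is continuous in these data. The limit contradicts Proposition 7. ∎

## E Proofs of Theorems 10(ii) and 11(ii)

### E.1 Blocks and Needles

A *block* is a finite set $S$ with linearly independent vectors $\Phi(x)$, $x\in S$, of norm at most $\frac14$. Let $K_S$ be their Gram matrix, extended by zero. Our arm sets consist of disjoint blocks and one more arm $o$, with
$$K(x,x')=\chi(x)\chi(x')+\sum_SK_S(x,x'),\qquad\chi(o)=\tfrac12,\quad\chi=\tfrac14\text{ on the blocks}.\tag{9}$$
This matrix is strictly positive definite. We have $\|\chi\|\le1$. The function $\langle\theta,\Phi\rangle$ on a block, extended by zero, has norm at most $\|\theta\|$.

The first pivot is $o$, and projecting it out leaves $\sum_SK_S$. P-greedy then acts on each block separately, selecting arms there as long as some power function value is at least $\epsilon$. Let $X_S$ be the pivots in $S$ and $V_S=\operatorname{span}\{K_S(\cdot,\xi):\xi\in X_S\}$. Then $V=\mathbb R\chi+\sum_SV_S$.

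Suppose that $X_S$ does not depend on tie-breaking. Let $g$ be a permutation of $S$ preserving $X_S$, extended by the identity.

- We call $g$ a *span symmetry* if $V_S\circ g=V_S$.
- We call $g$ a *feature symmetry* if it preserves the diagonal of $K_S$ and $K_S(gx,g\xi)=K_S(x,\xi)$ for $x\in S$, $\xi\in X_S$.

A feature symmetry is also a span symmetry. Relabelling by a span symmetry leaves a span learner's input unchanged. Relabelling by a feature symmetry leaves a feature learner's input unchanged, by induction over the steps of P-greedy.

Suppose that a group of symmetries acts transitively on a set of $M\ge4$ *candidates*. A *needle of height* $\Delta$ is a function of norm at most $2$ of the form
$$f=f_0+\Delta1_{x^*}+f_1,$$
where $x^*$ is a candidate and $|f_1|\le\Delta/M$. Here $f_0\le0$ is invariant under the group and vanishes on the candidates.

**Lemma 12.** Given such a needle for span (respectively feature) symmetries, every span (respectively feature) learner has worst-case regret at least
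$$2^{-9}\,T\min\left\{\Delta,\sqrt{M/(mT)}\right\}$$
in both problems.

*Proof.* Put $\sigma=1/(16\sqrt m)$. By scaling $f$, it suffices to prove the bound $\Delta T/8$ when $\|f\|\le\frac12$ and $\Delta\le\frac\sigma4\sqrt{M/T}$.

For each candidate $b$, choose a symmetry $g_b$ with $g_b(b)=x^*$. Relabelling by $g_b$ gives the same input and the reward $f\circ g_b$. For this reward, every arm other than $b$ has gap at least $\Delta/2$.

First suppose that the noise is Gaussian, with variance at least $\sigma^2$ at each arm and independent of $b$. Let $\mathbf P_b$ and $\mathbf P_0$ be the laws of the history under $f\circ g_b$ and $f_0$. Let $N_b$ count the plays of $b$. The chain rule gives
$$\mathrm{KL}(\mathbf P_0,\mathbf P_b)\le\sigma^{-2}\Delta^2\left(\mathbf E_0N_b+T/M^2\right).$$
The average over $b$ is at most $\frac18$. By Pinsker's inequality, the average of $\mathbf E_bN_b/T$ is at most $\frac1M+\frac14\le\frac12$. This proves the stochastic claim.

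For the adversarial claim we truncate Gaussian noise, as Iwazaki (2026) does. Take the reward $f+z_t\chi$ in round $t$, with independent $z_t\sim\mathcal N(0,16\sigma^2)$ clipped to $[-\frac12,\frac12]$. Its norm is at most one. Clipping occurs in some round with probability at most $2Te^{-2m}\le\frac14$, so the average of $\mathbf E_bN_b/T$ is at most $\frac34$.

Since $z_t$ is centered and independent of $x_t$, the average regret against $b$ is at least $\Delta T/8$. Some fixed labelling and reward sequence do at least as badly. ∎

### E.2 Three Types of Block

Let $\kappa=2^{-C_3m}$ and $k=(12C_3m)^2$, where $C_3$ is a large integer. In Lemma 2, we then have $\langle w,u_l\rangle\le\kappa^2$. Bold letters denote orthonormal vectors.

**The block $\mathsf O(n,L,\rho)$**, for $n\ge4$ and $L\le\rho$, has vectors $\rho\mathbf e_1,L\mathbf e_2,\dots,L\mathbf e_n$. If $\epsilon\le L$, all its arms are pivots and all permutations are span symmetries. If $\rho=L$, they are feature symmetries for every $\epsilon$. The first coordinate is a needle of height $\rho$ with $M=n$.

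**The block $\mathsf H(L)$**, for $\kappa\le L/2$, has vectors $\frac L2\mathbf e+\kappa\mathbf e_1$ and $\frac L2\mathbf e'+\kappa\mathbf e_b$ for $2\le b\le2^m$. If $\epsilon\ge L$, it has no pivots and all permutations are feature symmetries. The $\mathbf e$-coordinate is a needle of height $L/2$ with $M\ge T$.

**The chain block** has parameters $p=2^j$, $L$, $\tau$ and $\Delta$. Put $\mu=\Delta m/p$, and assume
$$\kappa\le\tau\le L/2,\qquad\kappa\le\mu\le L/2,\qquad\kappa\le2^{-m-j}.$$
Its candidates are the formal polynomials $b$ over $\mathbb F_p$ of degree less than $\lceil m/j\rceil$. Their number satisfies $T\le M\le2^{m+j}$. Put
$$v_b=p^{-1/2}\sum_{z\in\mathbb F_p}\mathbf e_{(z,b(z))}\in\mathbb R^{p^2}.$$
These are unit vectors. For $b\ne0$, the number $p\langle v_b,v_0\rangle$ counts the roots of $b$, so it lies in $\{0,\dots,m-1\}$.

The block also has *chain arms* $(i,l)\in\mathbb F_p^2\times\{1,\dots,k\}$. Define
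$$\psi(i,l)=L\,\mathbf e_i\otimes u_l,\qquad\psi(b)=\tau\,v_b\otimes\mathbf e_k,\qquad\phi=\frac\Delta\tau\langle v_0\otimes w,\psi\rangle.$$
By Lemma 2(ii),
$$\phi(b)=\Delta\langle v_0,v_b\rangle,\qquad0\le\phi(i,l)\le\Delta\kappa\le\Delta/M.\tag{10}$$
Let $\omega(b)=-\phi(b)$ for $b\ne0$, and let $\omega=0$ at all other arms. Then $|\omega|\le\mu$. Define $\varrho=0$ on chain arms and
$$\varrho(b)=\omega(b)\mathbf e+\sqrt{\mu^2-\omega(b)^2}\,\mathbf e'+\kappa\mathbf e_b.$$

We use two versions of the block.

- The *plain* version has $\Phi=\psi\oplus\varrho$. Here we assume $\Delta\le\tau/\sqrt k$.
- The *anchored* version has one more arm $x_a$, at which $\psi,\varrho,\phi,\omega$ vanish. Its vectors are $\Phi=\psi\oplus\varrho\oplus(\phi-\rho1_{x_a})$, where $\rho\ge2\max\{L,\Delta\}$.

In both versions the vectors are linearly independent. Indeed, each candidate has a private coordinate $\mathbf e_b$, the $u_l$ form a basis, and the anchor has only the last coordinate.

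**Lemma 13.** Let $2\mu\le\epsilon\le L$. The chain block has a needle of height $\Delta$ with $M\ge T$. This holds for feature symmetries in the plain version and for span symmetries in the anchored version.

*Proof.* In the anchored version, $x_a$ has norm $\rho$. Every other arm has squared norm less than $2L^2+\Delta^2<\rho^2$. So $x_a$ is selected first, which removes the last coordinate.

It remains to follow P-greedy on $\psi\oplus\varrho$. Candidates have squared norm $\tau^2+\mu^2+\kappa^2<L^2$. Distinct chains are orthogonal. By Lemma 2(i), each chain is selected in order, with power function values at least $L$.

Thus all chain arms are selected before any candidate. After that, each candidate has power function $\sqrt{\mu^2+\kappa^2}<\epsilon$, and no further arm of the block is selected.

Put $\mathcal W=\{\langle\theta,\psi\rangle\}$. In the plain version, $V_S=\mathcal W$. In the anchored version, $\phi\in\mathcal W$ gives
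$$V_S=\mathcal W+\mathbb R(\phi-\rho1_{x_a})=\mathcal W+\mathbb R1_{x_a}.$$
So the last coordinate makes $\phi-\rho1_{x_a}$ a function of norm at most one, without revealing $\phi$ in the span.

A polynomial $b'$ acts by
$$b\mapsto b+b',\qquad((z,z'),l)\mapsto((z,z'+b'(z)),l),$$
and fixes the anchor. This action is transitive on candidates and transforms $\psi$ by a permutation of coordinates. It therefore preserves $V_S$. In the plain version, it also preserves the diagonal and the values $K_S(x,\xi)=\langle\psi(x),\psi(\xi)\rangle$ at pivots $\xi$.

Take $f=\phi+\omega$ in the plain version and $f=\phi-\rho1_{x_a}+\omega$ in the anchored version. Their squared norms are at most $k\Delta^2/\tau^2+1\le2$ and $2$, respectively. Both equal $\Delta1_0$ on candidates. By (10), both are needles. ∎

### E.3 Proof of Theorem 10(ii)

Put
$$J=\lceil(1+1/s)m\rceil,\qquad\rho=m^{-6\nu},\qquad L_j=\tfrac\rho2\,4^{-js}.$$
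For each $m$, use $\mathsf H(L_1)$ and the following blocks for $1\le j\le J$:

- the block $\mathsf O(4^j,L_j,\rho)$;
- the anchored chain block with $p=2^j$, $L=L_j$, $\tau=\kappa$ and $\Delta_j=\min\{\rho/2,\ 2^jL_{j+1}/(2m)\}$.

For large $m$, the number of arms and all the numbers $1/L_j$, $1/\mu$ are at most $2^{Cm}$, with $C$ independent of $C_3$. The assumptions on the blocks therefore hold when $C_3$ is large.

**Regret.** Apply Lemma 12. If $\epsilon>L_1$, the block $\mathsf H(L_1)$ gives regret $\gtrsim T$. If $\epsilon\le L_J$, so does $\mathsf O(4^J,L_J,\rho)$.

Otherwise $L_{j+1}<\epsilon\le L_j$ for some $j<J$, and $4^j\gtrsim\bar D$. The $j$th $\mathsf O$-block gives regret $\gtrsim\min\{T,\sqrt{\bar DT}\}$. The $j$th chain block has $2\mu\le L_{j+1}$, so Lemma 13 applies. It gives regret $\gtrsim\Delta_jT\gtrsim\min\{T,\epsilon\sqrt{\bar D}T\}$. Together, these yield $R_2$.

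**One smooth kernel.** Place the blocks for $m$ in disjoint subcubes of $(\frac1{m+1},\frac1m)^d$ with side $h\ge cm^{-3}$. For a chain block, decompose $\Phi$ as follows.

- $\Phi_1$ consists of the $\mathbf e$, $\mathbf e'$ and last coordinates on the candidates and the anchor, and is zero on chain arms. It takes at most $m+3$ values, of norm at most $\rho$.
- $\Phi_2$ is $\psi$ on chain arms and zero elsewhere. It takes $4^jk+1$ values, of norm at most $2L_j$.
- The remainder $\Phi_3$ has norm at most $2\kappa$, by (10).

The ranges of $\Phi_1$ and $\Phi_2$ are orthogonal. Lemma 3 bounds the derivatives of the extended $K_S$ by
$$Cm^{6\nu}\left(\rho^2m^{6s}+\kappa2^{C'm}\right),$$
where $C'$ is independent of $C_3$. Since $s\le\nu$, this is bounded uniformly in $m$ and $j$ for large $C_3$.

The same bound holds for the other blocks. For $\mathsf O$, let $\Phi_1$ be the first coordinate and $\Phi_2$ the rest. For $\mathsf H$, let $\Phi_3$ be the private coordinates and $\Phi_1$ the rest.

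Place $o$ at $(\frac34,\dots,\frac34)$. Choose a smooth $\chi:\mathbb R^d\to[\frac14,\frac12]$ equal to $\frac14$ on $[0,\frac14]^d$, with $\chi(o)=\frac12$. Let $Z$ be the set of all arms for all large $m$. Its only accumulation point is the origin, so there is a smooth $\zeta:\mathbb R^d\to[0,\frac14]$ with zero set $Z\cup\{0\}$. On $(0,1)^d$, define
$$K(x,x')=\chi(x)\chi(x')+\sum_SK_S(x,x')+\zeta(x)\zeta(x')e^{-\|x-x'\|^2}.$$
The sum is locally finite and its terms have disjoint supports. Hence $K$ has bounded continuous derivatives up to order $2\nu$, and $K(x,x)\le1$.

A null vector of a Gram matrix of $K$ vanishes outside $Z$, by the last term. It vanishes on $Z$ by (9). Thus $K$ is strictly positive definite. On each arm set it restricts to (9), which completes the proof. ∎

### E.4 Proof of Theorem 11(ii)

Define $J$ and $L_j$ as in §E.3, now with $\rho=(5k)^{-s}$. Use (9) with $\mathsf H(L_1)$ and the following blocks for $1\le j\le J$:

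- the block $\mathsf O(4^j,L_j,L_j)$;
- the plain chain block with $p=2^j$, $L=L_j$, $\tau=L_j/2$ and $\Delta_j=L_{j+1}/(2\sqrt k)$.

For large $C_3$, the assumptions on the blocks hold and $N\le\kappa^{-1/s}$.

**Widths.** Fix $n\ge1$. If $n^{-s}<\kappa$, then $n\ge N$ and the whole space suffices.

Otherwise, discard the private coordinates of size $\kappa$. Also discard every block with $2L_j\le n^{-s}$, counting $\mathsf H$ as level $1$. This changes each vector by at most $n^{-s}$.

A retained level satisfies $4^j<\rho^{1/s}n=n/(5k)$ and uses at most $3\cdot4^jk$ coordinates. Together with the $\chi$-coordinate, this makes at most $1+\lfloor4n/5\rfloor\le n$ coordinates. So the width decay holds with $C_0=1$.

**Regret.** Choose $j$ with $4^j$ within a factor four of $T^{1/(2s+1)}$. For every $\epsilon$, Lemma 12 applied to the $j$th $\mathsf O$-block gives regret $\gtrsim T^{(s+1)/(2s+1)}$.

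For the second term of $R_3$, put $\epsilon_j=2^{-j}L_{j+1}$ for $0\le j\le J$. If $\epsilon\ge\epsilon_0=L_1$, the block $\mathsf H(L_1)$ gives regret $\gtrsim T$. If $\epsilon<\epsilon_J\le1/T$, the first term dominates.

Otherwise $\epsilon_j\le\epsilon<\epsilon_{j-1}$ for some $j$. Since $\sqrt k\ge m$, the $j$th chain block satisfies $2\mu\le\epsilon_j\le\epsilon\le L_j$. Lemmas 12 and 13 give regret
$$\gtrsim\Delta_jT\gtrsim4^{-js}T\gtrsim\epsilon^{2s/(2s+1)}T.$$

Finally, whenever $\epsilon\le L_j$, all $4^j$ arms of the $j$th $\mathsf O$-block are pivots. Thus $D\gtrsim\min\{\bar D,4^J\}$, and $4^J\ge T^{1/(2s)}$. ∎
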